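\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ball}{\mathtt{B}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{On Coresets Beyond Sampling for the Fuzzy $K$-Means Problem}
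\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy $K$-means problem softens $K$-means through a parameter $m>1$, the fuzzifier.
For every fixed $m\geq 3/2$, we construct $\epsilon$-coresets of size $\tO(K\sqrt D/\epsilon)$ for arbitrary weighted data in $\R^D$, in randomized polynomial time.
Among weighted subsets of the input, this is optimal up to logarithmic factors for all $K\geq2$ and $D\leq\epsilon^{-2}$.
We also prove that $3/2$ is a sharp threshold.
For every $m<3/2$, two clusters in dimension $\cO(\log(1/\epsilon))$ can force every coreset to have size $\epsilon^{-1-\Omega(1)}$.
The upper bound carries over to insertion-only streams.
\end{abstract}

\section{Introduction}

Clustering describes a large set of points by a few representatives.
A hard clustering, such as $K$-means, charges every point to one representative, while a soft clustering may spread a point over all of them.
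The standard soft version of $K$-means is the \emph{fuzzy $K$-means} problem of Dunn and Bezdek et al.\ \cite{dunn,bezdek}.
Its softness is governed by a fuzzifier $m>1$.
The usual choice is $m=2$, and Pal and Bezdek recommend the range $[1.5,2.5]$ on experimental grounds \cite{pal}.

Data that is too large to be stored can be replaced by a \emph{coreset}, a small weighted set on which every solution has its original cost up to a factor $1\pm\epsilon$.
For $K$-means, this approach was started by Har-Peled and Mazumdar \cite{hm}.
Random sampling yields coresets of size polynomial in $K$, $1/\epsilon$, and the dimension $D$ \cite{chen,fl}, at the price of a factor $\epsilon^{-2}$.
For $K$-means this factor cannot be avoided in high dimension \cite{clss}; see \cite{hhlx} for recent tight bounds.
A fixed dimension does not help much.
On the unit sphere, the two means $\pm u$ have cost $2-2\abs{\ip xu}$, so the zonotope bound of \cite{blm} shows that weighted subsets need size $\Omega_D(\epsilon^{-2(D-1)/(D+2)})$.

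Bl\"omer, Brauer, and Bujna gave the first coresets for fuzzy $K$-means \cite{bbb}; see also \cite{bbb20}.
For $N$ points, their version of Chen's sampling has size $\cO(\log(N)\log(\log(N))^2\epsilon^{-3}DK^{4m-1})$.
They point out that the known alternatives to sampling use the partition of the data into clusters, which a fuzzy solution does not provide, and they leave open how to go beyond sampling.
To our knowledge, all published bounds for the problem are at least quadratic in $1/\epsilon$.

For queries consisting of a single point, discrepancy theory \cite{mat} does beat sampling.
Phillips and Tai obtained coresets of size $\tO(\sqrt D/\epsilon)$ for kernel density estimates with additive error, together with a nearly matching lower bound \cite{pt}.
Karnin and Liberty treated analytic functions of an inner product by balancing tensor powers \cite{kl}, and Bozzai and Rothvoss combined vector balancing with chaining \cite{br}.
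Charikar et al.\ added space partitions to evaluate smooth kernels with relative error \cite{ckw}.
Closest to our work, Huang et al.\ gave coresets of size $\tO(\sqrt D/\epsilon)$ for clustering with one center \cite{hhhw}.

\subsection{Our Result}

We determine exactly for which fuzzifiers there are coresets of size polynomial in $K$ and $D$ and nearly linear in $1/\epsilon$.
They exist if and only if $m\geq3/2$.

In Section~\ref{sec:coresets}, we construct coresets of size $\tO(K\sqrt D/\epsilon)$ for every fixed $m\geq 3/2$ (Theorem~\ref{thm:main}).
Compared to \cite{bbb}, the exponent of $K$ drops from $4m-1$ to $1$, that of $D$ from $1$ to $1/2$, and that of $1/\epsilon$ from $3$ to $1$.
The dependence on $N$ disappears.
Hence, for the fuzzifiers in common use, soft clustering admits much smaller coresets than hard clustering.

In Section~\ref{sec:lower}, we prove a matching lower bound for weighted subsets of the input (Theorem~\ref{thm:lower}).
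We then show that for $m<3/2$ no bound of the form $\mathrm{poly}(K,D,\log(N/\epsilon))/\epsilon$ holds, even if the coreset may use arbitrary points (Theorem~\ref{thm:threshold}).
Section~\ref{sec:appl} covers high dimensions and streams.

The threshold has a geometric explanation.
On a sphere, the cost of a point $z$ has the form $(\sum_k c_k(1-\ip z{u_k})^{-q})^{-1/q}$ with $q=1/(m-1)$.
If $z$ ranges over the \emph{complex} unit ball, then any two of the numbers $1-\ip z{u_k}$ form an acute angle.
Thus the sum has no zero if $q\leq2$, while for $q>2$ it can vanish.
From the absence of zeros we derive bounds on the Taylor coefficients of the cost that depend on neither $K$ nor $D$.
A zero, on the other hand, creates exponentially large coefficients in the spherical harmonic expansion.

\section{Preliminaries}

A data set $(X,w)$ consists of $N$ points $X\subset\R^D$ and weights $w:X\to\R_{>0}$.
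We write $\one$ for unit weights, $\ball(c,r)$ for closed balls, and $\log$ for the binary logarithm.
The fuzzifier is fixed, and all constants may depend on it.
The notation $\tO(t)$ stands for $\cO(t\log(2t)^c)$ with a constant $c$.
Runtimes refer to a real RAM with elementary functions.

\begin{definition}[Fuzzy $K$-means]
A \emph{solution} is a non-empty multiset $M\subset\R^D$ of at most $K$ means. Its cost is
\[ \phi(X,w,M)=\min_r\sum_{x\in X}w(x)\sum_{\mu\in M}r(x,\mu)^m\norm{x-\mu}^2\ , \]
where the memberships $r(x,\mu)\geq0$ satisfy $\sum_{\mu\in M}r(x,\mu)=1$ for every $x$.
\end{definition}

By continuity of the cost, allowing repeated means does not affect any of our results.

\subsection{The Cost of a Single Point}

Let $q=1/(m-1)$, so that $m\geq3/2$ is the same as $q\leq2$. Put
\[ \Psi(a_1,\dots,a_k)=\Big(\sum_i a_i^{-q}\Big)^{-1/q}\quad\text{and}\quad f_M(x)=\Psi\big((\norm{x-\mu}^2)_{\mu\in M}\big)\ , \]
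where $\Psi=0$ if some $a_i=0$.
The value $\Psi(a)$ is the minimum of $\sum_i r_i^ma_i$ over all probability vectors $r$ \cite{bezdek}.
Hence $\phi(X,w,M)=\sum_xw(x)f_M(x)$.
Moreover, $\Psi$ is monotone, homogeneous of degree one, $1$-Lipschitz in the maximum norm, and at most $\min_ia_i$.

We count the means around a point $a$ at radius $R$ by
\[ \kappa_M(a,R)=\sum_{\mu\in M}\big(1+\norm{\mu-a}^2/R^2\big)^{-q}\ , \]
which is non-decreasing in $R$ and at most $K$. The corresponding cost is
\[ U_M(a,R)=\Psi\big((R^2+\norm{\mu-a}^2)_{\mu\in M}\big)=R^2\kappa_M(a,R)^{-1/q}\ . \]

\subsection{Balancing, Separating, and Counting}

A random vector $Z$ in a Hilbert space is \emph{$\alpha$-subgaussian} if $\E\,e^{\ip Zv}\leq e^{\alpha^2\norm v^2/2}$ for all $v$.
In this case $\Pr(\abs{\ip Zv}>t\alpha\norm v)\leq2e^{-t^2/2}$.

\begin{theorem}[\cite{bdgl}]\label{thm:gsw}
Given vectors $v_1,\dots,v_n$ of norm at most $1$, a randomized polynomial-time algorithm computes signs $\sigma_i\in\{\pm1\}$ such that $\sum_i\sigma_iv_i$ is $\cO(1)$-subgaussian.
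\end{theorem}

It suffices to know the Gram matrix, because factoring it yields an isometric copy of the vectors in $\R^n$.
We also need the ball growing argument of Awerbuch \cite{awer} and a standard bound on the number of scales in a point set.

\begin{lemma}\label{lem:sep}
Let $r>0$ and $\eta\in(0,1]$. From a set of at most $n$ points one can delete at most an $\eta$-fraction and split the rest into parts at mutual distance more than $r$, in polynomial time. Each part lies in a ball of radius $r\log(n)/\eta$ around one of its points.
\end{lemma}
\begin{proof}
Pick a remaining point $c$ and let $n_i$ be the number of remaining points in $\ball(c,ir)$.
The least $i\geq0$ with $n_{i+1}\leq(1+\eta)n_i$ satisfies $2^{\eta i}\leq(1+\eta)^i\leq n$.
Make the points in $\ball(c,ir)$ a part, delete the other points in $\ball(c,(i+1)r)$, and repeat.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Z$ be a set of $z$ points and $\Gamma\geq2$. For each integer $i$, let $Z_i\subseteq Z$ have pairwise distances at least $2^i$. Assume that every point of $Z_i$ has a point of $Z$ at a distance in $[2^i,\Gamma2^i]$. Then $\sum_i\abs{Z_i}=\cO(z\log(\Gamma z))$.
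\end{lemma}
\begin{proof}
Join two points of $Z$ if their distance is at most $t$, and let $t$ grow.
At $t=2^i/z$, all components have diameter less than $2^i$.
So the points of $Z_i$ lie in distinct components, and each of these merges with another component by $t=\Gamma2^i$.
The number of components thus drops by at least $\abs{Z_i}/2$ in this interval.
It drops by less than $z$ overall, and every $t$ lies in $\cO(\log(\Gamma z))$ of the intervals.
\end{proof}

\section{Coresets for Fuzzy \texorpdfstring{$K$}{K}-Means}\label{sec:coresets}

\begin{definition}[Coreset]
A data set $(S,w_S)$ in $\R^D$ is an \emph{$\epsilon$-coreset} of $(X,w)$ if every solution $M$ satisfies $\phi(S,w_S,M)\in[1\pm\epsilon]\,\phi(X,w,M)$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $m\geq3/2$. Given $(X,w)$, $K$, and $\epsilon,\delta\in(0,1)$, an algorithm computes, in time polynomial in $N$, $D$, and $\log(1/\delta)$, a weighted subset $S\subseteq X$ with
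\[ \abs S\in\tO\Big(K\sqrt{D+\log(1/\delta)}\,/\,\epsilon\Big) \]
that is an $\epsilon$-coreset with probability at least $1-\delta$. If $w$ is integral, then so is $w_S$.
\end{theorem}

The algorithm repeatedly gives signs to some of the points, drops the negative ones, and doubles the weight of the positive ones.
To describe one round, let $n$ be the current number of points, assumed to exceed a large constant, and set
\[ L=\lceil\log n\rceil,\qquad I=\lceil m^2L\rceil,\qquad P=2^I\geq n^{m^2},\qquad \Lambda=6IL\leq P/4\ . \]
We write $a\lesssim b$ for $a\leq L^{\cO(1)}b$. Throughout this section, $q\leq2$.

\begin{lemma}[One round]\label{lem:round}
Let $\abs X=n\geq KL^2$. A randomized polynomial-time algorithm computes $Y\subseteq X$ with $\abs Y=\Omega(n/L)$ and signs $(\sigma_x)_{x\in Y}$ such that, with probability at least $1-e^{-D}n^{-2}$, all solutions $M$ satisfy
\[ \Big\vert\sum_{x\in Y}\sigma_xw(x)f_M(x)\Big\vert\lesssim\frac{K\sqrt D}n\,\phi(X,w,M)\ . \]
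\end{lemma}

The proof has three steps.
First, we balance a smoothed cost on the sphere.
Second, we remove the smoothing for a block of points at a single scale.
Third, we cut a large part of the data into blocks whose errors can be charged to the cost of $M$.

\subsection{Smoothed Costs on the Sphere}

In this subsection, a \emph{measure} is a finitely supported probability measure on the closed unit ball of $\R^d$.
We extend $\ip\cdot\cdot$ bilinearly to $\Cx^d$ and equip tensors with the Euclidean norm.
For a measure $\nu$ and $z$ close to $0$, let
\[ H_\nu(z)=\Big(\int(1-\ip zu)^{-q}\,d\nu(u)\Big)^{-1/q}=\sum_{j\geq0}\ip{T_j(\nu)}{z^{\otimes j}}\ , \]
where $T_j(\nu)$ is a real symmetric tensor of order $j$, and $T_0=1$.
The next lemma is a form of the classical fact that an ellipse is seen under an acute angle from outside its director circle.

\begin{lemma}\label{lem:acute}
Let $z\in\Cx^d$ with $\norm z<1$, and let $u,v\in\R^d$ have norm at most $1$. Then
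\[ \abs{\arg(1-\ip zu)-\arg(1-\ip zv)}<\pi/2\ . \]
\end{lemma}
\begin{proof}
Both numbers have positive real part.
If the claim fails, we can shrink $z$ until the angle is exactly $\pi/2$.
Then there is $\zeta\in\Cx$ with $\abs\zeta=1$ such that $\zeta(1-\ip zu)$ is real and $\zeta(1-\ip zv)$ is purely imaginary.
Write $\zeta z=a+ib$ with $a,b\in\R^d$.
We get $\operatorname{Im}\zeta=\ip bu$ and $\operatorname{Re}\zeta=\ip av$.
Hence $1\leq\norm b^2+\norm a^2=\norm z^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:few}
The series for $H_\nu$ converges on the open unit ball. If $\nu$ is supported on at most $s$ points, then $\norm{T_j(\nu)}\leq e\,s\,(2j+2)^{2/q}\sqrt{j+1}$.
\end{lemma}
\begin{proof}
Let $\Pi_{u,v}$ be the orthogonal projection onto the complex span of $u$ and $v$.
Let $\varrho(z)\leq\norm z$ be the maximum of $\norm{\Pi_{u,v}z}$ over all $u,v$ in the support of $\nu$.
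Fix $z\in\Cx^d$ with $\varrho(z)\leq1$, and consider $F(\zeta)=\int(1-\zeta\ip zu)^{-q}d\nu(u)$ for $\abs\zeta<1$.

By Lemma~\ref{lem:acute}, applied to $\zeta\Pi_{u,v}z$, the arguments of the numbers $1-\zeta\ip zu$ lie, together with $0$, in an interval of length less than $\pi/2$.
Since $q\leq2$, all terms of $F(\zeta)$ lie in a sector of opening less than $\pi$ that contains the positive real axis.
Therefore $F(\zeta)\notin(-\infty,0]$.
So $\sqrt F$ is holomorphic on the unit disc, has positive real part, and equals $1$ at $0$.
The Schwarz lemma, applied to $(\sqrt F-1)/(\sqrt F+1)$, gives $\vert\sqrt{F(\zeta)}\vert\geq(1-\abs\zeta)/(1+\abs\zeta)$.

Thus $H_\nu(\zeta z)$ is holomorphic on the disc and bounded by $(2/(1-\abs\zeta))^{2/q}$.
This proves convergence.
For $j\geq1$, Cauchy's estimate at radius $j/(j+1)$ and homogeneity yield
\[ \abs{\ip{T_j}{z^{\otimes j}}}\leq e(2j+2)^{2/q}\varrho(z)^j\qquad\text{for all }z\in\Cx^d\ . \]
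Now let $z$ be a standard complex Gaussian vector.
As $T_j$ is symmetric, Wick's formula gives $\E\vert\ip{T_j}{z^{\otimes j}}\vert^2=j!\,\norm{T_j}^2$.
Each $\norm{\Pi_{u,v}z}^2$ is a sum of at most two independent standard exponential variables.
Summing over the pairs $u,v$ gives $\E\,\varrho(z)^{2j}\leq s^2(j+1)!$, and the claim follows.
\end{proof}

We remove the dependence on $s$ by Maurey's empirical method \cite{pisier}.
Here $T_j(\nu)$ is not linear in $\nu$, but it is a polynomial of low degree, which is enough.

\begin{lemma}\label{lem:net}
Let $j\geq1$ and $b_j=\sup_\nu\norm{T_j(\nu)}$. Then $b_j\leq(2j)^{\cO(1)}$, independently of $d$. For $\eta\in(0,1]$, the set of all $T_j(\nu)$ has an $\eta b_j$-net of size $\exp(\cO(dj^4\eta^{-2}\log(2j/\eta)))$.
\end{lemma}
\begin{proof}
The tensor $T_j(\nu)$ is a fixed linear combination of symmetrized products of moments $\int u^{\otimes i}d\nu$, $i\geq1$, whose orders sum to $j$.
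So $b_j$ is finite, and $T_j$ is a polynomial of degree at most $j$ both in the masses of $\nu$ and in its support points.
By Markov's inequality for derivatives, a polynomial $p$ of degree at most $j$ with $\norm p\leq b_j$ on $[0,1]$ satisfies
\begin{equation}\label{eq:markov}
\norm{p'}\leq2j^2b_j\quad\text{and}\quad\norm{p''}\leq4j^4b_j\quad\text{on }[0,1]\ .
\end{equation}
The vector-valued case follows by testing against unit vectors.

Draw $s=\lceil256j^4/\eta^2\rceil$ independent points $u_1,\dots,u_s$ from $\nu$.
Let $\nu_i=\frac1s(\sum_{l\leq i}\delta_{u_l}+(s-i)\nu)$, where $\delta_u$ is the point mass at $u$.
Fix $i$ and $u_1,\dots,u_{i-1}$.
Put $\gamma=\frac1{s-1}(\sum_{l<i}\delta_{u_l}+(s-i)\nu)$ and $p_{\nu'}(t)=T_j((1-t)\gamma+t\nu')$ for a measure $\nu'$.
By Taylor's theorem and \eqref{eq:markov},
\[ T_j(\nu_i)-T_j(\nu_{i-1})=p_{\delta_{u_i}}(1/s)-p_\nu(1/s)=\tfrac1s\big(p'_{\delta_{u_i}}(0)-p'_\nu(0)\big)+\Delta_i \]
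with $\norm{\Delta_i}\leq4j^4b_j/s^2$.
The derivative $p'_{\nu'}(0)$ is affine in $\nu'$.
So the first terms on the right are martingale differences, of norm at most $4j^2b_j/s$. We obtain
\[ \E\norm{T_j(\nu_s)-T_j(\nu)}\leq4j^2b_j/\sqrt s+4j^4b_j/s\leq\eta b_j/2\ . \]
Hence every $T_j(\nu)$ is within $\eta b_j/2$ of the tensor of an average of $s$ point masses.
For $\eta=1$, Lemma~\ref{lem:few} gives $b_j\leq b_j/2+(2j)^{\cO(1)}$, which is the first claim.

For the net, let $t=\eta/(8j^2)$ and move each $u_l$ to a point $u_l'$ of a fixed $t$-net of the unit ball of size at most $(3/t)^d$.
The point $v_l=(1-t)(u_l'-u_l)/t$ lies in the unit ball, and $(1-t)u_l+tv_l=(1-t)u_l'$.
Apply \eqref{eq:markov} to the segment from $(u_l)_l$ to $(v_l)_l$ and to the segment from $(u_l')_l$ to $0$.
This shows that the move changes the tensor by at most $4j^2b_jt=\eta b_j/2$.
There are at most $(3/t)^{ds}$ possible outcomes.
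\end{proof}

For $\lambda\in(0,1/2]$ and a unit vector $y\in\R^d$, define
\[ \psi(y)=\sqrt\lambda\,\bigoplus_{j\geq0}(1-\lambda)^{j/2}y^{\otimes j}\ ,\qquad\text{so that}\qquad\ip{\psi(y)}{\psi(y')}=\frac{\lambda}{1-(1-\lambda)\ip y{y'}}\ . \]
In particular, $\psi(y)$ is a unit vector.

\begin{lemma}\label{lem:smooth}
Consider at most $n$ unit vectors $y_x\in\R^d$ with coefficients $c_x\in[0,1]$. Let $\sigma_x$ be random signs such that $\sum_x\sigma_xc_x\psi(y_x)$ is $\alpha$-subgaussian, $\alpha\geq1$. With probability at least $1-e^{-d}n^{-5}$, all measures $\nu$ and all $\theta\in[0,1-\lambda]$ satisfy
\[ \Big\vert\sum_x\sigma_xc_xH_\nu(\theta y_x)\Big\vert\leq\alpha\sqrt d\,(L/\lambda)^{\cO(1)}\ . \]
\end{lemma}
\begin{proof}
The sum equals $\sum_j\theta^j\ip{T_j(\nu)}{Z_j}$, where $Z_j=\sum_x\sigma_xc_xy_x^{\otimes j}$.
The vector $Z_j$ has norm at most $n$ and is $\alpha_j$-subgaussian with $\alpha_j=\alpha\lambda^{-1/2}(1-\lambda)^{-j/2}$.
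The term $j=0$ is $\cO(\alpha_0\sqrt{dL})$, except with probability $e^{-d}n^{-6}$.

For $j\geq1$ we use chaining.
Approximate $T_j(\nu)$ by $T^{(0)}=0$ and by points $T^{(l)}$ of the $2^{-l}b_j$-nets from Lemma~\ref{lem:net}, for $1\leq l\leq L$.
The links $T^{(l)}-T^{(l-1)}$ have norm at most $3\cdot2^{-l}b_j$, and there are $\exp(\cO(dj^44^l\log(2jn)))$ of them.
Except with probability $e^{-d}(2jn)^{-7}$, all links of level $l$ therefore have inner product $\cO(\alpha_jb_jj^2\sqrt{d\log(2jn)})$ with $Z_j$, in absolute value.
The remainder $T_j(\nu)-T^{(L)}$ contributes at most $2^{-L}b_jn\leq b_j$.

The failure probabilities sum to at most $e^{-d}n^{-5}$.
If no failure occurs, the whole sum is bounded by $\alpha\sqrt{d/\lambda}\,L^{2}\sum_j(1-\lambda)^{j/2}(j+2)^{\cO(1)}$, and the last series is $\lambda^{-\cO(1)}$.
\end{proof}

\subsection{Signs for a Single Block}

Fix a ball $\ball(c,h)$. For $x\in\R^D$ and $x'=(x-c)/h$, let
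\[ \hat x=\frac{(2x',\,1-\norm{x'}^2)}{1+\norm{x'}^2}\in\R^{D+1}\qquad\text{and}\qquad\omega(x)=\frac{1+\norm{x'}^2}2\ . \]
The stereographic image $\hat x$ is a unit vector, $\omega\leq1$ on the ball, and
\[ \norm{x-\mu}^2=\omega(x)\,(h^2+\norm{\mu-c}^2)\,(1-\ip{\hat x}{\hat\mu})\ . \]
We smooth $f_M$ by adding $t>0$ to the last factor, for every mean. This gives the function
\begin{equation}\label{eq:ft}
f^t(x)=(1+t)\,U_M(c,h)\,\omega(x)\,H_\nu\big(\hat x/(1+t)\big)\ ,
\end{equation}
where $\nu$ gives $\hat\mu$ a mass proportional to $(h^2+\norm{\mu-c}^2)^{-q}$.

To undo the smoothing, we extrapolate to $t=0$.
From now on, let $\xi=1/(2\Lambda)$ and $\lambda=\xi^2/(40(L^2+1))$.
Transfer the Chebyshev polynomial $C_L$ of degree $L$ to the interval $[2\lambda,2\lambda(L^2+1)]=[2\lambda,\xi^2/20]$, and let $t_0<\dots<t_L$ be its extremal points.
Let $\gamma_l$ be the Lagrange coefficients, so that $p(0)=\sum_l\gamma_lp(t_l)$ for all polynomials $p$ of degree at most $L$.
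Their signs alternate, and therefore $\sum_l\abs{\gamma_l}=C_L(1+2/L^2)\leq\cosh2<4$.
We call $g=\sum_l\gamma_lf^{t_l}$ the \emph{approximant} of $f_M$ on the ball.

\begin{lemma}\label{lem:approx}
For $x\in\ball(c,h)$, both $f_M(x)$ and $\abs{g(x)}$ are at most $12\,U_M(c,h)$. If also $\dist(x,M)\geq\xi h$, then $\abs{g(x)-f_M(x)}=\cO(f_M(x)/n)$.
\end{lemma}
\begin{proof}
For $0\leq t\leq1$ we have $1+t-\ip{\hat x}{\hat\mu}\leq3$. This gives the first claim.
For the second, observe that
\[ \chi_\mu:=1-\ip{\hat x}{\hat\mu}\geq\frac{\norm{x-\mu}^2}{3h^2+2\norm{x-\mu}^2}\geq\frac{\xi^2}5\quad\text{and}\quad f^t(x)^{-q}=\sum_{\mu\in M}\norm{x-\mu}^{-2q}(1+t/\chi_\mu)^{-q}\ . \]
For complex $t$ with $\abs t\leq\xi^2/10$, each $1+t/\chi_\mu$ has modulus at most $3/2$ and argument in $[-\pi/6,\pi/6]$.
So the sum has real part at least $\frac12(3/2)^{-q}f_M(x)^{-q}$.
Hence $t\mapsto f^t(x)$ extends holomorphically to this disc, with modulus $\cO(f_M(x))$.
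On the disc of half the radius, which contains all $t_l$, it is within $\cO(2^{-L}f_M(x))$ of its Taylor polynomial of degree $L$.
The extrapolation is exact for this polynomial, whose value at $0$ is $f_M(x)$.
\end{proof}

Given a set $B$ and a scale $R$, we call a mean \emph{near} if its distance to $B$ is at most $R$.
Let $k_B=k_B(M)$ be the largest number of near means with pairwise distances at least $R/P$.

\begin{lemma}[Block]\label{lem:block}
Let $K\leq n$, and let $B\subset\ball(a,\Lambda R)$ consist of at most $n$ points of weight at most $W$. A randomized polynomial-time algorithm computes $B'\subseteq B$ with $\abs{B'}\geq\abs B/2$ and signs on $B'$ such that, with probability at least $1-e^{-D}n^{-3}$, the error $E_B(M)=\sum_{x\in B'}\sigma_xw(x)f_M(x)$ satisfies
\[ \abs{E_B(M)}\lesssim\sqrt D\,(1+k_B)\,W\,U_M(a,R)\qquad\text{for all solutions }M\ . \]
\end{lemma}
\begin{proof}
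Let $r_i=2^{-i}R$. We build a tree of cells whose root, on level $0$, is $B$ with the ball $\ball(a,\Lambda R)$.
For $i=1,\dots,I$, we split each cell of level $i-1$ by Lemma~\ref{lem:sep} with $r=3r_i$ and $\eta=1/(2I)$.
Each cell $Q$ of level $i$ then lies in a ball $\ball(c_Q,\Lambda r_i)$, and distinct cells of level $i$ are more than $3r_i$ apart.
Let $B'$ be the set of points that are never deleted. Clearly $\abs{B'}\geq\abs B/2$.
We write $\hat x^Q$, $\omega_Q$, and $g_Q$ for the objects that belong to the ball of $Q$. Only $g_Q$ depends on $M$.

Consider all pairs $(Q,Q')$ in which $Q'$ is $Q$ itself or the parent of $Q$.
Give each $x\in B'$ a vector with one orthogonal component per pair.
This component is $\frac{w(x)}W\omega_{Q'}(x)\psi(\hat x^{Q'})$ if $x\in Q$, and zero otherwise.
The vectors have norm at most $\sqrt{2I+1}$, and their Gram matrix is explicit.
By Theorem~\ref{thm:gsw}, we can compute signs for which every component of the signed sum is $\cO(\sqrt I)$-subgaussian.
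There are at most $(2I+1)n$ pairs.
So, with the stated probability, the conclusion of Lemma~\ref{lem:smooth} holds for all of them.

Fix $M$ and let $U=U_M(a,R)$.
Since $(\Lambda r_i)^2+\norm{\mu-c_Q}^2\leq3\Lambda^2(R^2+\norm{\mu-a}^2)$, every cell has $U_M(c_Q,\Lambda r_i)\lesssim U$.
Moreover, $1/(1+t_l)\leq1-\lambda$. By \eqref{eq:ft}, every pair satisfies
\begin{equation}\label{eq:pair}
\Big\vert\sum_{x\in Q\cap B'}\sigma_xw(x)g_{Q'}(x)\Big\vert\lesssim\sqrt D\,WU\ .
\end{equation}
For a point $x\in B'$ with cells $Q_0\supseteq\dots\supseteq Q_I$, write
\[ f_M(x)=g_{Q_0}(x)+\sum_{i=1}^I\big(g_{Q_i}(x)-g_{Q_{i-1}}(x)\big)+\big(f_M(x)-g_{Q_I}(x)\big)\ . \]
Call a cell of level $i\geq1$ \emph{active} if it has a mean within distance $r_i$.
Such means are near, and for distinct cells of level $i$ they are more than $r_i\geq R/P$ apart.
So each level has at most $k_B$ active cells.
By \eqref{eq:pair}, the first term and the differences with active $Q_i$ contribute $\lesssim\sqrt D(1+k_B)WU$ to the error.

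We claim that every other term is $\lesssim U/n$ in absolute value.
If $Q_i$ is not active, then $\dist(x,M)>r_i=\xi\Lambda r_{i-1}$.
By Lemma~\ref{lem:approx}, both $g_{Q_i}(x)$ and $g_{Q_{i-1}}(x)$ are then within $\cO(f_M(x)/n)\lesssim U/n$ of $f_M(x)$.
This leaves the last term for active $Q_I$. In that case $U_M(c_{Q_I},\Lambda r_I)\leq5(\Lambda r_I)^2$, so the term is $\lesssim R^2/P^2$.
This is at most $U/n$, because $U\geq R^2K^{-1/q}\geq R^2n^{1-m}$.
Summing over all points and levels, the other terms contribute $\lesssim WU$.
\end{proof}

\subsection{From Blocks to Weighted Data Sets}

We now prove Lemma~\ref{lem:round}.
There are two difficulties.
The bound $U_M(a,R)$ has to be related to the actual cost of $M$, and the weights may range over as many as $n$ different scales.

\paragraph{Groups}
Let $s=\lfloor n/(8C_0KL)\rfloor\geq2$, with the constant $C_0$ from Lemma~\ref{lem:sparse} below.
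For a threshold $\tau>0$, put $\rho_x=\sqrt{\tau/w(x)}$.
For $\beta\in\{1,2,4,\dots\}$, a \emph{$\beta$-group} is a set $G\subseteq X$ of exactly $n_\beta=\lceil s\beta^{2q}\rceil$ points, together with an \emph{anchor} $a_G\in X$, such that $\norm{x-a_G}\leq\beta\rho_x$ for all $x\in G$.

We greedily remove disjoint $1$-groups as long as possible, then $2$-groups, and so on, breaking ties in a fixed order.
Removed points remain available as anchors.
Only $\cO(L)$ values of $\beta$ can occur, since $\beta^{2q}\leq n$.
Points that are never removed are \emph{left over}.

\begin{lemma}\label{lem:sparse}
There is a constant $C_0$, independent of $s$, with the following property. If $A$ is a removed group or the set of left-over points, then every $\mu\in\R^D$ satisfies
\[ \sum_{x\in A}\min\big\{1,(\rho_x/\norm{x-\mu})^{2q}\big\}\leq C_0sL\ . \]
\end{lemma}
\begin{proof}
Let $a\in X$ be closest to $\mu$, and let $\gamma\in\{1,2,4,\dots\}$.
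Every $x$ with $\norm{x-\mu}\leq\gamma\rho_x$ has $\norm{x-a}\leq2\gamma\rho_x$.
By the order of removal, either $\abs A\leq n_{2\gamma}$ or $A$ contains no $2\gamma$-group.
In both cases $A$ contains at most $n_{2\gamma}=\cO(s\gamma^{2q})$ such points.
So the points with $\norm{x-\mu}/\rho_x\leq1$ contribute $\cO(s)$, and so does each further dyadic range of this ratio.
All points with ratio above $n^{1/(2q)}$ together contribute at most $1$.
\end{proof}

The greedy procedure depends on $\tau$ only through $\cO(n^2L)$ inequalities $\norm{x-a}\leq\beta\rho_x$.
For tiny $\tau$ all points are left over, and for huge $\tau$ fewer than $s$ are.
We can therefore compute the smallest $\tau$ for which fewer than $n/2$ points are left over.
Fix this $\tau$, and a value $\beta$ whose groups cover $\Omega(n/L)$ points.
Let $\cG$ be the family of these groups, and put
\[ R_x=\beta\rho_x\qquad\text{and}\qquad V=\beta^2\tau=w(x)R_x^2\ . \]
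For $G\in\cG$, let $R_G$ be a median of the values $R_x$, $x\in G$. Note that
\begin{equation}\label{eq:numgroups}
\abs\cG\,\beta^{2q}\leq n/s\lesssim K\qquad\text{and}\qquad nV\leq n^m\tau\ .
\end{equation}
The next lemma provides the budget to which we charge all errors.

\begin{lemma}[Budget]\label{lem:budget}
For every solution $M$, with $\kappa_G=\kappa_M(a_G,R_G)$, we have
\[ K\tau+\sum_{G\in\cG}\beta^{2q}\,V\kappa_G^{-1/q}\lesssim\frac Kn\,\phi(X,w,M)\ . \]
\end{lemma}
\begin{proof}
Let $p(x)=\sum_{\mu\in M}\min\{1,(\rho_x/\norm{x-\mu})^{2q}\}$.
If $p(x)<1$, then no term is truncated, and $w(x)f_M(x)=\tau p(x)^{-1/q}$.

We first use this observation with $\tau/2$ in place of $\tau$.
Then at least $n/2$ points are left over.
By Lemma~\ref{lem:sparse}, their values $p(x)$ sum to at most $KC_0sL\leq n/8$.
So at least $n/4$ of them cost more than $\tau/2$ each, and we obtain $\tau\leq8\phi(X,w,M)/n$.

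Now return to the threshold $\tau$ and fix $G\in\cG$.
We average $p(x)$ over the at least $n_\beta/2$ points $x\in G$ with $R_x\leq R_G$.
A mean with $\norm{\mu-a_G}\leq2R_G$ adds at most $2C_0L\beta^{-2q}$ to the average, by Lemma~\ref{lem:sparse}, and it adds at least $5^{-q}$ to $\kappa_G$.
Any other mean has $\norm{x-\mu}\geq\norm{\mu-a_G}/2$, and thus
\[ (\rho_x/\norm{x-\mu})^{2q}\leq5^q\beta^{-2q}\big(1+\norm{\mu-a_G}^2/R_G^2\big)^{-q}\ . \]
Hence at least $n_\beta/4$ points of $G$ satisfy $p(x)\leq p_0:=CL\beta^{-2q}\kappa_G$, for a suitable constant $C$.
If $p_0<1$, each of them costs at least $\tau p_0^{-1/q}$. Otherwise $\tau p_0^{-1/q}\leq\tau$. In both cases
\[ V\kappa_G^{-1/q}\lesssim\tau p_0^{-1/q}\leq\tau+4\phi(G,w,M)/n_\beta\ . \]
Multiply by $\beta^{2q}$ and sum over the disjoint groups.
By \eqref{eq:numgroups}, the result is $\lesssim K\tau+\phi(X,w,M)/s\lesssim K\phi(X,w,M)/n$.
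\end{proof}

\paragraph{Blocks and Chains}
A \emph{candidate} is a point $x\in G\in\cG$ with $R_x\geq R_G$.
Its \emph{scale} is the integer power of two $R$ with $R/2<R_x\leq R$. Its weight is at most $4V/R^2$.

We go through the scales that occur, in increasing order.
A group $G$ \emph{enters} at the first scale $R\geq R_G$.
At scale $R$, consider the entering groups and those alive at the previous scale.
Choose a maximal subfamily whose anchors have pairwise distances at least $R$, and call its groups \emph{alive} at $R$.
A group is thus alive on an interval of scales.
By induction, the anchor of every group that has entered is within $R+2(R/2)=2R$ of an alive anchor.

We split the candidates of scale $R$ into \emph{blocks} by Lemma~\ref{lem:sep}, with $r=6R$ and $\eta=1/2$.
A block $B$ lies within $12LR$ of one of its points.
This point is within $R$ of the anchor of its own group, hence within $3R$ of the anchor of an alive group $G$.
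We assign $B$ to $G$ and call $a_G$ the anchor of $B$. Then $B\subset\ball(a_G,\Lambda R)$ and $R\geq R_G$.
Blocks of equal scale are more than $6R$ apart, so they are assigned to different groups.
The blocks assigned to $G$, ordered by scale, form the \emph{chain} of $G$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{One Round}}\label{alg:round}
\KwIn{a data set $(X,w)$ with $n$ points, and $K$}
Compute $\tau$, $\beta$, the groups $\cG$, the blocks, and the chains\;
Apply Lemma~\ref{lem:block} to each block $B$, with its anchor, its scale $R$, and $W=4V/R^2$\;
\For{$G\in\cG$ and each block $B$ of its chain, in order}{
 Negate all signs of $B$ if $e_B:=E_B(\{a_G\})$ has the same sign as the sum of the preceding values $e_{\tilde B}$ in the chain\;
}
\Return{the union $Y$ of the sets $B'$, with its signs}
\end{algorithm}

Algorithm~\ref{alg:round} runs in polynomial time.
The set $Y$ contains at least an eighth of the points covered by $\cG$, so $\abs Y=\Omega(n/L)$.
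With probability at least $1-e^{-D}n^{-2}$, Lemma~\ref{lem:block} succeeds for all blocks, which we assume from now on.
For a block $B$ of scale $R$ in the chain of $G$, this means
\begin{equation}\label{eq:block}
\abs{E_B(M)}\lesssim\sqrt D\,(1+k_B)\,V\kappa_B^{-1/q}\ ,\qquad\text{where }\kappa_B=\kappa_M(a_G,R)\geq\kappa_G\ .
\end{equation}
Taking $M=\{a_G\}$ shows $\abs{e_B}\lesssim\sqrt DV$.
After the loop, no prefix sum of a chain exceeds $\max_B\abs{e_B}$ in absolute value. Hence
\begin{equation}\label{eq:interval}
\Big\vert\sum_Be_B\Big\vert\lesssim\sqrt D\,V\qquad\text{for any consecutive blocks of a chain.}
\end{equation}

\paragraph{Charging the Errors}
Fix a solution $M$. Call a block with scale $R$ and anchor $a$
\begin{itemize}
\item \emph{remote} if $\dist(a,M)>PR$,
\item \emph{busy} if some mean, a \emph{witness}, has a distance in $[R/P,PR]$ from $a$, and
\item \emph{quiet} otherwise.
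\end{itemize}
We show that the total error of each type is $\lesssim\sqrt D$ times the left-hand side of Lemma~\ref{lem:budget}.

\emph{Remote blocks.}
Here $k_B=0$ and $f_M(a)\leq R^2\kappa_B^{-1/q}\leq2f_M(a)$.
So the bounds \eqref{eq:block} decay geometrically along a chain.
The remote blocks of $G$ contribute $\lesssim\sqrt DV\kappa_G^{-1/q}$.

\emph{Busy blocks.}
Consider any family of busy blocks.
Let $Z$ be a set of at most $2n$ points that contains their anchors, their near means, and one witness for each of them. We claim that
\begin{equation}\label{eq:busy}
\sum_B(1+k_B)\lesssim\abs Z\ .
\end{equation}
To see this, apply Lemma~\ref{lem:count} twice, with $\Gamma=P^2$ and $2^i=R/P$.
First, let $Z_i$ be the anchors of the blocks of scale $R$. This bounds the number of blocks.
Second, let $Z_i$ be the union of the sets of means that define $k_B$, over the blocks of scale $R$ with $k_B\geq2$.
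Two such means have a distance in $[R/P,4\Lambda R]$ if they belong to the same block, and more than $4R$ otherwise.
This bounds the sum of all $k_B\geq2$ and proves \eqref{eq:busy}.

For the busy blocks with $\kappa_B\geq\beta^{2q}$, let $Z$ consist of $M$ and all anchors.
Then $\abs Z\lesssim K$ and $V\kappa_B^{-1/q}\leq\tau$, so these blocks contribute $\lesssim\sqrt DK\tau$.

The other busy blocks are treated one chain at a time.
Let $R^*$ be their largest scale in the chain of $G$.
As $\kappa_M(a_G,R^*)<\beta^{2q}$, the ball $\ball(a_G,2\Lambda R^*)$ contains $\lesssim\beta^{2q}$ means.
These include all near means of the blocks in question, and the witnesses of all but at most $I$ of them.
So \eqref{eq:busy} applies with $\abs Z\lesssim\beta^{2q}$, and the blocks contribute $\lesssim\sqrt D\beta^{2q}V\kappa_G^{-1/q}$.

\emph{Quiet blocks.}
Here a multiset $M'$ of $j\geq1$ means is closer than $R/P$ to $a$, and all other means are farther than $PR$.
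Let $x\in B$.
Since $\Psi$ is $1$-Lipschitz, we have $\vert f_{M'}(x)-j^{-1/q}\norm{x-a}^2\vert\lesssim R^2/P$.
The other means have distance at least $PR/2$ from $x$. Using $(1+y)^{-1/q}\geq1-y/q$, we get
\[ 0\leq f_{M'}(x)-f_M(x)\leq\tfrac1q\,f_{M'}(x)^{1+q}\,K(PR/2)^{-2q}\lesssim R^2nP^{-2q}\ . \]
Both errors are $\lesssim R^2n^{-m}$, because $2qm^2\geq m+1$.
By \eqref{eq:numgroups}, replacing $E_B(M)$ with $j^{-1/q}e_B$ in all quiet blocks changes the total by $\lesssim nVn^{-m}\leq\tau$.

If two quiet blocks of a chain, with scales $R<R'$, have the same $j$, then no mean has a distance in $[R/P,PR']$ from the anchor.
So the quiet blocks of a chain with a given $j$ are consecutive. We call them a \emph{run}.
By \eqref{eq:interval}, a run contributes $\lesssim\sqrt DVj^{-1/q}$.

We claim that there are $\lesssim K$ runs in total.
Suppose that a run of $G$ ends at scale $R$ and the next one starts at scale $R'$.
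Then some mean has a distance in $(PR,R'/P)$ from $a_G$, hence in $[2^i,2^{i+1}]$ for some $i$ with $R<2^i<R'$.
Put $a_G$ into $Z_i$.
Different gaps of one chain yield different $i$.
All groups that yield the same $i$ are alive at the first scale above $2^i$, so their anchors are at least $2^i$ apart.
Lemma~\ref{lem:count}, applied to $M$ and all anchors, shows that there are $\lesssim K$ gaps.
As there are $\lesssim K$ chains, the claim follows.

A run with $j>\beta^{2q}$ has $Vj^{-1/q}\leq\tau$, so all such runs contribute $\lesssim\sqrt DK\tau$.
The chain of $G$ has at most $\beta^{2q}$ other runs.
Each of them satisfies $\kappa_G\leq\kappa_B\leq j+KP^{-2q}\leq2j$.
Together they contribute $\lesssim\sqrt D\beta^{2q}V\kappa_G^{-1/q}$.

Adding the three types and applying Lemma~\ref{lem:budget} proves Lemma~\ref{lem:round}. \qed

\paragraph{Size and Runtime}
It remains to iterate the rounds.

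\begin{proof}[Proof of Theorem~\ref{thm:main}]
By appending zero coordinates, we may assume $D\geq\ln(1/\delta)$.
Let $n_0=K\sqrt D\epsilon^{-1}\log(4KD/\epsilon)^c$ for a large constant $c$.
While more than $n_0$ points remain, run Algorithm~\ref{alg:round}.
Negate all signs, if necessary, so that at least half of them are negative.
Replace $w(x)$ by $(1+\sigma_x)w(x)$ for $x\in Y$, and drop the points of weight zero.

Each round removes an $\Omega(1/L)$-fraction of the points.
So there are $\cO(l)$ rounds with $2^{l-1}<n\leq2^l$, and the runtime is polynomial.
By Lemma~\ref{lem:round}, the relative errors of all rounds sum to at most
\[ \sum_{l:\,2^l>n_0}K\sqrt D\,l^{\cO(1)}2^{-l}\leq K\sqrt D\,\log(n_0)^{\cO(1)}/n_0\leq\epsilon/2\ . \]
Hence the cost of every solution changes by a factor in $[1-\epsilon/2,e^{\epsilon/2}]\subset[1\pm\epsilon]$.
The rounds have distinct values of $n$, so the failure probability is at most $e^{-D}\sum_{n\geq2}n^{-2}\leq\delta$.
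\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Size}

Our first instance combines simplices, as used for kernel densities in \cite{pt}, with geometrically growing scales, as used for $2$-median on the line in \cite{hhhw}.

\begin{theorem}\label{thm:lower}
Let $m>1$, $K\geq2$, $D\geq1$, and let $\epsilon$ be at most a suitable constant. There is an integer weighted data set $(X,w)$ in $\R^D$ such that every $\epsilon$-coreset with $S\subseteq X$ has size $\Omega(K\min\{\sqrt D/\epsilon,\,1/\epsilon^2\})$.
\end{theorem}
\begin{proof}
Let $c=(1+4^q)^{-m}$ and $\epsilon\leq c$. Put $d=\min\{D,\lfloor c^2/\epsilon^2\rfloor\}$, $J=\lfloor c/(\epsilon\sqrt d)\rfloor\geq1$, and $k=\lfloor K/2\rfloor$.
Let $e_1,\dots,e_d$ be standard basis vectors, $\Gamma$ a large integer, and $o_l=l\Gamma^{J+1}e_1$.
The data set consists of the $kJd$ points
\[ x_{lji}=o_l+\Gamma^je_i\quad\text{of weight }\Gamma^{-2j}\qquad(1\leq l\leq k,\ 1\leq j\leq J,\ 1\leq i\leq d)\ . \]
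Scaling all weights by $\Gamma^{2J}$ makes them integral.

Assume that a coreset uses at most a quarter of these points.
Write its weights as $(1+y_{lji})w(x_{lji})$, so that $y_{lji}=-1$ for unused points.
For large $\Gamma$, the solution $\{o_1,\dots,o_k\}$ gives every point a weighted cost in $[1/2,1]$.
Hence $\sum\abs{y_{lji}}\leq5\abs X$.

Fix a value $j$ for which at least $3kd/4$ points are unused.
Let $v_l\in\{\pm1/\sqrt d\}^d$ have the signs of $(y_{lji})_i$, and let $M^\pm$ consist of all points $o_l$ and $o_l\pm\Gamma^jv_l$.
As $\Gamma\to\infty$, the weighted cost of $x_{lj'i}$ under $M^\pm$ tends to $1$ if $j'<j$, to $2^{-1/q}$ if $j'>j$, and to $\Psi(1,2\mp2v_{l,i})$ if $j'=j$.
The convergence is uniform over the finitely many choices of $j$ and the $v_l$.
On $[0,4]$, the function $b\mapsto\Psi(1,b)$ has derivative $(1+b^q)^{-m}\geq c$.
So the signed errors of the coreset for $M^-$ and $M^+$ differ by at least
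\[ \frac{4c}{\sqrt d}\sum_{l,i}\abs{y_{lji}}-o(1)\geq3ck\sqrt d-o(1)\ . \]
Both solutions cost at most $\abs X$, so the errors differ by at most $2\epsilon kJd\leq2ck\sqrt d$.
For large $\Gamma$, this is a contradiction. Thus $\abs S>kJd/4=\Omega(K\sqrt d/\epsilon)$.
\end{proof}

\subsection{Optimality of the Threshold}

\begin{theorem}\label{thm:threshold}
For every $m\in(1,3/2)$ there is $c>0$ such that the following holds for arbitrarily small $\epsilon$. There is an unweighted set of $\epsilon^{-\cO(1)}$ points in dimension $\cO(\log(1/\epsilon))$ for which every $\epsilon$-coreset for $K=2$ has size at least $\epsilon^{-1-c}$. The coreset need not be a subset of the input.
\end{theorem}

Lower bounds from the spectrum of a kernel appear in \cite{blm} for zonotopes and in \cite{lww} for subspace sketches.
We follow this pattern, and obtain the large eigenvalue from a complex zero.

Now $q>2$. Choose $\rho\in(0,1)$ such that $\theta=2\rho/(1+\rho^2)$ exceeds $\tan(\pi/(2q))$.
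For unit vectors $x,u\in\R^D$ and $M_u=\{\rho u,-\rho u\}$, we have $f_{M_u}(x)=g(\ip xu)\leq2$, where
\[ g=(1+\rho^2)F^{-1/q}\qquad\text{and}\qquad F(t)=(1-\theta t)^{-q}+(1+\theta t)^{-q}\ . \]
The function $F$ is holomorphic for $\abs t<1/\theta$ and positive on $[-1,1]$.
At $t_0=i\tan(\pi/(2q))/\theta$ we have $(1+\theta t_0)/(1-\theta t_0)=e^{i\pi/q}$.
So $t_0$ is a simple zero of $F$, and $\abs{t_0}<1$.

We recall some facts about spherical harmonics \cite[Chapter 2]{ah}.
Let $h_\ell\leq\binom{\ell+D}\ell$ be the dimension of the space of harmonics of degree $\ell$ on the unit sphere of $\R^D$.
Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$.
Then $P_\ell(\ip xy)=\ip{v_\ell(x)}{v_\ell(y)}$ for unit vectors $v_\ell(x)\in\R^{h_\ell}$.
For uniform $u$, the matrix $\E\,v_\ell(u)v_{\ell'}(u)^T$ is $\mathrm{Id}/h_\ell$ if $\ell=\ell'$, and zero otherwise.
Finally, Laplace's formula states
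\begin{equation}\label{eq:laplace}
P_\ell(t)=\E\big(t+i\zeta\sqrt{1-t^2}\big)^\ell\qquad(t\in\Cx)\ ,
\end{equation}
where $\zeta$ is a coordinate of a uniform unit vector in $\R^{D-1}$. It satisfies $(\E\abs\zeta^\ell)^{1/\ell}=\cO(\sqrt{\ell/D})$.

Expand $g=\sum_\ell a_\ell P_\ell$, where $a_\ell=h_\ell\,\E_u[(gP_\ell)(\ip xu)]$.
As $g$ is analytic around $[-1,1]$, polynomials of degree less than $\ell$ approximate it there within $\cO(\chi^\ell)$, for a constant $\chi<1$.
By orthogonality,
\begin{equation}\label{eq:decay}
\abs{a_\ell}=\cO(h_\ell\chi^\ell)\qquad\text{uniformly in }D\ .
\end{equation}

\begin{lemma}\label{lem:coefficient}
For every large $D$ there is $\ell=\Theta(D)$ with $\abs{a_\ell}\geq e^{\Omega(D)}$.
\end{lemma}
\begin{proof}
Let $A=\sum_\ell\abs{a_\ell}$, which is finite by \eqref{eq:decay}.
Fix constants $\abs{t_0}<r<r'<1$.
Let $\ell_0=\lfloor\alpha D\rfloor$, with $\alpha>0$ so small that $r+\sqrt2(\E\abs\zeta^{\ell_0})^{1/\ell_0}\leq r'$.
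By \eqref{eq:laplace} and Minkowski's inequality, $\abs{P_\ell(t)}\leq1$ for $\ell\leq\ell_0$ and all complex $t$ with $\abs t\leq r$.
For real $t\in[-r,r]$, the base in \eqref{eq:laplace} has modulus at most $1$. So $\abs{P_\ell(t)}\leq(r')^{\ell_0}$ for all $\ell>\ell_0$.
Therefore the polynomial $p=\sum_{\ell\leq\ell_0}a_\ell P_\ell$ satisfies
\[ \abs p\leq A\text{ on the disc }\abs t\leq r\qquad\text{and}\qquad\abs{p-g}\leq Ae^{-\Omega(D)}\text{ on }[-r,r]\ . \]

We use the following form of the two-constants theorem \cite{ransford}.
Given an open disc, a segment in it, and a compact subset of it, there is $\gamma>0$ with this property: a holomorphic function bounded by $1$ on the disc and by $\eta\leq1$ on the segment is bounded by $\eta^\gamma$ on the compact set.

Fix a loop from $0$ in $\{\abs t<r\}$ that avoids the zeros of $F$ and winds once around $t_0$ and around no other zero.
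Cover it by a fixed sequence of overlapping discs whose closures stay in $\{\abs t<r\}$ and avoid the zeros.
Continue $g$ analytically along these discs. On each of them, $\abs{p-g}=\cO(A+1)$.
Applying the theorem from one disc to the next gives $\abs{p-g}\leq(A+1)e^{-\Omega(D)}$ along the entire loop.
At the end, $p$ returns to its initial value, while $g(0)\neq0$ has been multiplied by $e^{-2\pi i/q}\neq1$.
We conclude that $A\geq e^{\Omega(D)}$.

By \eqref{eq:decay}, the terms with $\ell>CD$ sum to $\cO(\chi^{CD/2}(1-\sqrt\chi)^{-D-1})$, which is at most $1$ for a large constant $C$.
So some $\ell\leq CD$ has $\abs{a_\ell}\geq e^{\Omega(D)}$.
Then \eqref{eq:decay} gives $\binom{\ell+D}\ell\geq e^{\Omega(D)}$, which forces $\ell=\Omega(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\ell$ from Lemma~\ref{lem:coefficient}, so that $h_\ell=e^{\Theta(D)}$.
By the restricted invertibility theorem \cite{bt}, a matrix with $k$ unit columns and operator norm $b$ has $\Omega(k/b^2)$ columns whose Gram matrix has smallest eigenvalue $\Omega(1)$.
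Apply this to the columns $v_\ell(x)$ for $k$ uniformly random unit vectors $x$.
For large $k$, the law of large numbers lets us assume $b^2\leq2k/h_\ell$.
We obtain a set $Y$ of $n=\Theta(h_\ell)$ unit vectors with $\norm{\sum_{x\in Y}y_xv_\ell(x)}^2=\Omega(\norm y^2)$ for all $y\in\R^Y$.

Choose a family of $2^{\Omega(n)}$ non-empty subsets of $Y$, any two of which differ in at least $n/4$ points.
Let $y$ be the difference of the indicator vectors of two members $X\neq X'$. Then
\[ \E_u\big(\phi(X,\one,M_u)-\phi(X',\one,M_u)\big)^2=\sum_{\ell'}\frac{a_{\ell'}^2}{h_{\ell'}}\Big\Vert\sum_{x\in Y}y_xv_{\ell'}(x)\Big\Vert^2=\Omega(a_\ell^2)\ . \]
So there is $\Delta=\Theta(\abs{a_\ell})$ such that the costs of any two members differ by at least $\Delta$ for some $M_u$.
Set $\epsilon=\Delta/(16n)$.
We have $\epsilon\geq1/n$, and \eqref{eq:decay} gives $\epsilon=\cO(\chi^\ell)$. Hence $\epsilon=e^{-\Theta(D)}$.

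Suppose that every member has an $\epsilon$-coreset with at most $s\leq n$ points.
Describe a coreset point $z$ by $\alpha=w_S(z)(\norm z^2+\rho^2)$ and $b=2w_S(z)\rho z$.
Its weighted cost under $M_u$ is $\Psi(\alpha-\ip bu,\alpha+\ip bu)$.
The solutions $\{\rho u\}$ and $\{-\rho u\}$ show that $\norm b\leq\alpha\leq4n$.
Round all coordinates of $(\alpha,b)$ down to multiples of $1/(n(D+1))$.
This leaves $\exp(\cO(sD^2))$ possible descriptions of a coreset.

Since $\Psi$ is $1$-Lipschitz, two coresets with the same description differ in cost by at most $1$ for every $M_u$.
The corresponding members then differ by at most $4n\epsilon+1<\Delta$, so they are equal.
Hence $sD^2=\Omega(n)$, that is, $s=\Omega(\Delta/(\epsilon D^2))\geq e^{\Omega(D)}/\epsilon$.
This exceeds $\epsilon^{-1-c}$ for a constant $c>0$ and all large $D$.
\end{proof}

\section{Applications}\label{sec:appl}

In this section we return to $m\geq3/2$.

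\subsection{The Size in Every Dimension}

For $D>\epsilon^{-2}$, we reduce the dimension anew in every round.
The reduction has to preserve the distances from the data to arbitrary means.

\begin{theorem}[\cite{nn}]\label{thm:terminal}
For every set $X\subset\R^D$ of $n\geq2$ points and every $\eta\in(0,1)$, there is a map $\iota:\R^D\to\R^{D'}$ with $D'=\cO(\eta^{-2}\log n)$ such that $\norm{x-y}\leq\norm{\iota(x)-\iota(y)}\leq(1+\eta)\norm{x-y}$ for all $x\in X$ and $y\in\R^D$.
\end{theorem}

\begin{corollary}
Let $K\geq2$ and let $\epsilon$ be at most a suitable constant. The worst-case size of a smallest $\epsilon$-coreset $S\subseteq X$ in $\R^D$ is $K\min\{\sqrt D/\epsilon,\,1/\epsilon^2\}$, up to factors poly-logarithmic in $K/\epsilon$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, only the upper bound $\tO(K/\epsilon^2)$ is missing.
In a round with $n$ points, apply Theorem~\ref{thm:terminal} with $\eta=\sqrt{K/n}$, and apply Lemma~\ref{lem:round} to the image.
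Since $\Psi$ is monotone and homogeneous, $\iota$ changes every $f_M(x)$ by a factor $1+\cO(\eta)$.
So the round has relative error $\lesssim\eta+K\sqrt{D'}/n\lesssim\sqrt{K/n}$.
These errors sum to at most $\epsilon/2$ if we stop at $\tO(K/\epsilon^2)$ points.
\end{proof}

\subsection{Streaming Model}

The size in Theorem~\ref{thm:main} does not depend on the weights.
So the merge-and-reduce technique \cite{bs,hm} applies directly.

\begin{theorem}
For an insertion-only stream of at most $N$ points in $\R^D$, one can maintain an $\epsilon$-coreset of every prefix, with probability at least $1-1/N$, while storing $K\sqrt D\,\epsilon^{-1}\log(2NKD/\epsilon)^{\cO(1)}$ weighted points. The working memory and the amortized update time are polynomial in $K$, $D$, $1/\epsilon$, and $\log N$.
\end{theorem}
\begin{proof}
Let $s$ be the size bound of Theorem~\ref{thm:main} for accuracy $\epsilon/(2\log(2N))$ and failure probability $N^{-2}$.
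Collect the points in buckets of size $s$ and rank $0$.
Whenever two full buckets have equal rank, replace them by a coreset of their union, which is a full bucket of the next rank.
There are fewer than $N$ such steps, and each point takes part in at most $\log N$ of them.
The cost is additive over the data, so the union of the $\cO(\log N)$ stored buckets is always an $\epsilon$-coreset.
\end{proof}

\section{Discussion and Outlook}

The lack of a partition into clusters has been the main obstacle in the analysis of fuzzy $K$-means.
For $m\geq3/2$, it is also what makes the problem compressible: the cost has no Voronoi boundaries, and it is smooth enough to be balanced in any dimension.
It is remarkable that the threshold coincides with the lower end of the range recommended in \cite{pal}, although we know of no connection between the two.

Several questions remain.
Our logarithmic factors have a large exponent that grows with $m$, so the construction is not yet practical.
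Can they be removed for $m=2$?
Theorem~\ref{thm:lower} concerns subsets of the input and uses weights of exponential range.
How much can be saved with arbitrary coreset points, or with bounded weights?
Finally, for $m<3/2$ we only show that the exponent of $1/\epsilon$ exceeds $1$ in logarithmic dimension.
What is this exponent as a function of $m$, and does it tend to $2$ as $m\to1$?

\end{document}
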